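# On the price of presmoothing in tomography and other linear inverse problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear inverse problem can be treated by denoising the data locally and then reconstructing linearly. We determine what this approach can achieve in Gaussian white noise, for stable operators with conormal kernels. These include integration, fractional integration and the Radon transform. Suppose that the operator spreads a point singularity over a set of dimension $m$, and that the denoiser uses windows of side $\delta$. Over Besov classes with $1\le p<2$ and $\alpha>d(1/p-1/2)$, the best risk of such procedures has exact order $\delta^{-m\eta}$ times the minimax risk, with an explicit $\eta>0$, provided $\delta$ is not below an explicit resolution scale. A block estimator attains this order adaptively over any bounded range of smoothness. When $m\ge1$, as in tomography, no denoiser with shrinking windows gives the minimax rate, and wavelet block rules with logarithmic block size lose a power of the noise level. Such procedures also fail to attain the local adaptive rate at a point on two Hölder classes simultaneously.

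*MSC:* primary 62G20; secondary 62C20, 44A12

*Keywords:* Block thresholding; Linear inverse problems; Presmoothing; Radon transform; Vaguelets

## 1. Introduction

Let $f$ be an unknown function supported in a closed ball $D\subset\mathbb R^d$, and let $K$ be a known linear operator. The data are

$$dY(y)=(Kf)(y)\,dy+\varepsilon\,dW(y),\qquad y\in\mathbb T^d=\mathbb R^d/\mathbb Z^d, \tag{1}$$

where $dW$ is Gaussian white noise. An estimator $\hat f$ is judged by $E\|\hat f-f\|_2^2$.

When the smoothness of $f$ varies in space, a rate-optimal estimator needs a nonlinear step. This step can come after the inversion or before it. The wavelet–vaguelet decomposition (WVD) of Donoho (1995) inverts first and thresholds afterwards. Its theory is well developed. Johnstone and Paul (2014) obtained exact adaptive rates in its sequence model, and related methods for tomography were studied by Lee and Lucier (2001), Kerkyacharian et al. (2012), Frikel and Haltmeier (2018), and del Álamo and Munk (2020).

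The vaguelet–wavelet decomposition (VWD) of Abramovich and Silverman (1998) uses the other order. It denoises $Y$ and applies $K^{-1}$ to the result, and so is a form of *presmoothing*. Cai (2002) combined it with thresholding in blocks of logarithmic length. His estimator is adaptively minimax over Besov classes with $p\ge2$ and within a logarithmic factor for $p<2$. For a derivative it also attains the local adaptive rate at a point.

Cai's theorems concern one-dimensional operators whose inverse preserves supporting intervals. They leave out the Radon transform, one of the motivating examples. This raises the question of when presmoothing is as good as inverting first, and how much it loses otherwise. An answer has to cover every local denoiser, since a poor risk bound for wavelet thresholding could be the fault of the wavelets.

We answer the question for the operators of Section 2. The deciding quantity is the dimension $m$ of the set on which $K$ makes a point source singular. It is $0$ for integration and $d-1$ for the Radon transform. Let $R(M,\varepsilon)$ be the minimax risk over a Besov ball $B^\alpha_{p,q}(M)$ with $1\le p<2$ and $s=\alpha+d/2-d/p>0$. Let $R_\delta(M,\varepsilon)$ be the minimax risk when arbitrary processing is allowed in windows of side $\delta$, followed by an arbitrary linear map. If $K$ smooths by $\gamma$ derivatives, we show that

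$$R_\delta(M,\varepsilon)\asymp R\big(M\ell^{-s},\,\varepsilon\ell^{\gamma+d/2}\big),\qquad \ell=\delta^{-m/d},$$

up to an additive term that matters only for windows below the resolution scale. We also find the best exponent for wavelet rules with small blocks, and we prove a lower bound for adaptation at a point. To our knowledge, minimax rates for these classes of procedures have not been given before.

The proofs draw on several earlier ideas. The lower bounds use a constrained risk inequality in the manner of Brown and Low (1996). In it the likelihood ratio is projected on sums of local statistics, as in the low coordinate degree method for testing (Hopkins, 2018; Kunisky, 2024). Cai (2008) showed that coefficients must be pooled in order to *adapt* in the direct problem. The global obstruction found here is present even when the smoothness is known. The upper bound uses atomic norm thresholding (Bhaskar et al., 2013), with the threshold chosen by penalization (Birgé and Massart, 2001). The loss of $m(1/p-1/2)$ derivatives in Theorem 3 is a statistical counterpart of the $L_p$ loss for Fourier integral operators (Seeger et al., 1991).

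Section 2 defines the operators and the procedures. Section 3 constructs the estimator and Section 4 gives the global results. Section 5 treats tomography and estimation at a point, and Section 6 discusses the scope of the results. Section 7 contains the proofs.

## 2. Operators and presmoothers

### 2.1. The operators

Fix $\gamma\ge0$ and $m\in\{0,\dots,d-1\}$. Put $k=d-m$ and $\langle\tau\rangle=(1+|\tau|^2)^{1/2}$. Throughout, $K$ is a real operator satisfying two conditions.

**(K1) Conormal kernel.** The kernel of $K$ is a finite sum of oscillatory integrals

$$\int_{\mathbb R^k}e^{i\tau\cdot\rho(x,y)}a(x,y,\tau)\,d\tau. \tag{2}$$

In each term, $a$ is smooth, vanishes for $(x,y)$ outside a compact set $E\subset\mathbb R^d\times\mathbb T^d$, and satisfies $|\partial_{x,y}^\beta\partial_\tau^{\beta'}a|\le C_{\beta\beta'}\langle\tau\rangle^{m/2-\gamma-|\beta'|}$. The map $\rho$ is smooth near $E$ with values in $\mathbb R^k$, and both $\partial_x\rho$ and $\partial_y\rho$ have rank $k$ on $E$.

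**(K2) Stability.** For every real $t$, $\|Kf\|_{H^{t+\gamma}}\le C_t\|f\|_{H^t}$. For $f\in L_2(D)$, $\|f\|_2\le C\|Kf\|_{H^\gamma}$.

A point source at $x$ thus produces data that are singular only on the $m$-dimensional sets $\{y:\rho(x,y)=0\}$. The first part of (K2) is the usual mapping property of a Fourier integral operator associated with a local canonical graph (Hörmander, 1971). The second part gives a bounded linear map $K^\dagger:H^\gamma\to L_2(D)$ with $K^\dagger Kf=f$.

The following are standard examples, after rescaling and smooth cutoff away from the region of interest.

1. Integration, fractional integration, and elliptic pseudodifferential operators of order $-\gamma$ that are injective on $L_2(D)$. Here $\rho=y-x$ and $m=0$.
2. The planar Radon transform. Here $\rho=y_2-x\cdot(\cos2\pi y_1,\sin2\pi y_1)$, $m=1$ and $\gamma=1/2$. See Natterer (1986, Section II.5) for stability.
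3. Means over spheres of a fixed radius $t>\operatorname{diam}D$. Here $\rho=|x-y|-t$, $m=d-1$ and $\gamma=(d-1)/2$.

### 2.2. Wavelets and Besov classes

Fix an upper bound $\bar\alpha$ for the smoothness. We use compactly supported orthonormal tensor wavelets with $r$ continuous derivatives and $r$ vanishing moments, where $r$ is sufficiently large in terms of $d,\gamma,\bar\alpha$. Write $(\psi_\lambda)$ for the basis on $\mathbb R^d$ and $(\Psi_\nu)$ for the periodized basis on $\mathbb T^d$. Levels are denoted by $|\lambda|,|\nu|$ and locations by $x_\lambda,y_\nu$. The coarsest level $j_0$ is a sufficiently large constant, and it includes the scaling functions. These bases characterize $H^t$ for $|t|<r$ (Meyer, 1992).

Let $\theta_j=(\langle f,\psi_\lambda\rangle)_{|\lambda|=j}$ and $s=\alpha+d/2-d/p$. The class $B^\alpha_{p,q}(M)$ consists of the functions supported in $D$ for which the sequence $(2^{js}\|\theta_j\|_p)_{j\ge j_0}$ has $\ell_q$ norm at most $M$. For the global results we assume

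$$1\le p<2,\qquad 1\le q\le\infty,\qquad d(1/p-1/2)<\alpha<\bar\alpha. \tag{3}$$

### 2.3. Presmoothing

Suppose a family of subsets of the data, called windows, is given. A real statistic is *additive* if, for each $f$ in the parameter space, it lies in the closed linear span in $L_2(P_f)$ of the square integrable statistics that depend on one window only. An estimator $\hat f$ is additive if $\langle\hat f,\phi\rangle$ is additive for every $\phi\in L_2$. We use two families of windows.

- A **$\delta$-presmoother**, $0<\delta\le1$, is additive when the windows are all the cubes of side $\delta$ in $\mathbb T^d$.
- A **$b$-block presmoother**, $b\ge1$, is additive when the data are regarded as the array $Y_\nu=\int\Psi_\nu\,dY$ and the windows are the sets
$$\{\nu:\ |\nu|\le j,\ \operatorname{supp}\Psi_\nu\cap I\ne\emptyset\}.$$
Here $j\ge j_0$, and $I$ is any cube of side $b2^{-j}$.

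For example, let $\hat g(y)$ be any function of the data in the cube of side $\delta/2$ centred at $y$, with $E\|\hat g\|_{H^t}^2<\infty$. A smooth partition of unity shows that $\Lambda\hat g$ is a $\delta$-presmoother for every bounded linear map $\Lambda:H^t\to L_2$. The denoiser may be a nonlinear filter, a patch method with a bounded search region, or a fixed convolutional network. It may depend on $y$, on $K$ and on the parameter space.

The block class contains the VWD estimators of Abramovich and Silverman (1998) and Cai (2002), the latter with $b=O(\log\varepsilon^{-1})$. It allows overlapping blocks and the use of parent coefficients. Both classes contain all linear estimators of finite risk.

Denote the minimax risks over $B^\alpha_{p,q}(M)$ within the two classes by $R_\delta(M,\varepsilon)$ and $R^{[b]}(M,\varepsilon)$. The unrestricted minimax risk is $R=R_1$.

## 3. The estimation procedure

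Given $\delta$, choose $J\ge j_0$ with $2^{-J}\asymp\delta$. A *block* $B$ consists of the indices $\nu$ of one level $j\ge J$ whose locations lie in one dyadic cube of side $2^{-J}$. We take $2^{-J}/\delta$ small enough that the wavelets of each block are supported in a cube of side $\delta$. Put

$$n_B=|B|,\qquad L=\delta^{-m},\qquad V_B(\lambda)=(\langle K\psi_\lambda,\Psi_\nu\rangle)_{\nu\in B}.$$

Within a block, the signal is a combination of the fragments $V_B(\lambda)$. We shrink it in a norm adapted to these fragments.

**Proposition 1.** *For each block $B$ there is a compact symmetric convex set $\mathcal C_B\subset\mathbb R^B$, with support function $\|u\|_B=\max_{z\in\mathcal C_B}\langle z,u\rangle$, such that the following hold.*

*(a) If $Z$ is standard normal in $\mathbb R^B$, then $P(Z\in t\mathcal C_B)\ge\exp(-n_Be^{-t^2/2})$ for all $t\ge1$.*

*(b) For all $\lambda$ and $j\ge J$, with $C$ independent of $\lambda$, $j$ and $\delta$,*
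$$\sum_{B\text{ of level }j}\|V_B(\lambda)\|_B\le C\,2^{-j\gamma}L^{1/2}\,2^{-\bar\alpha|j-|\lambda||}.$$

The sets are constructed in Section 7.4. Let $H=2\gamma+1$ and

$$\mathcal T(n)=\{0,1,\dots,\lfloor\sqrt{\log n}\rfloor\}\cup\{1+\sqrt{2(H+1)\log n}\}.$$

The estimator has three steps.

1. For $|\nu|<J$, set $\hat g_\nu=Y_\nu$.
2. In each block, let $\hat g_B$ be the first component of a minimizer, over $(u,t)\in\mathbb R^B\times\mathcal T(n_B)$, of
$$\|Y_B-u\|_2^2+2\varepsilon t\|u\|_B+24\varepsilon^2n_Be^{-t^2/2}. \tag{4}$$
3. Set $\hat f_\delta=K^\dagger\sum_\nu\hat g_\nu\Psi_\nu$.

Each $\hat g_\nu$ is either linear or a function of one window, so $\hat f_\delta$ is a $\delta$-presmoother. It does not depend on $\alpha$, $p$, $q$ or $M$.

## 4. Asymptotic results

The first theorem reduces presmoothing to an unrestricted problem with a different radius and noise level.

**Theorem 1.** *Assume (K1), (K2) and (3), and let $\ell=\delta^{-m/d}$. There are constants $c,C>0$ such that, for all $M,\varepsilon>0$ and $0<\delta\le1$,*

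$$
\begin{aligned}
c\,R(M\ell^{-s},\varepsilon\ell^{\gamma+d/2})\le R_\delta(M,\varepsilon)
&\le\sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f_\delta-f\|_2^2\\
&\le C\big\{R(M\ell^{-s},\varepsilon\ell^{\gamma+d/2})+\varepsilon^2\delta^{-2\gamma-d}\big\}.
\end{aligned}
$$

To express the loss explicitly, put

$$\alpha_m=\alpha-m\Big(\frac1p-\frac12\Big),\qquad
\eta=\min\Big\{\Big(\frac2p-1\Big)\frac{2\gamma+d}{2\alpha+2\gamma+d},\ \frac{s}{s+\gamma}\Big\}>0.$$

**Theorem 2.** *Assume (K1), (K2) and (3), and fix $M$. As $\varepsilon\to0$, uniformly over $\varepsilon^{2/(2\alpha_m+2\gamma+d)}\le\delta\le1$,*

$$R_\delta(M,\varepsilon)\asymp\delta^{-m\eta}R(M,\varepsilon),$$

*and $\hat f_\delta$ attains this order. If $m\ge1$ and $\delta=\delta(\varepsilon)$ is arbitrary, then $R_\delta=O(R)$ if and only if $\liminf\delta(\varepsilon)>0$.*

For $m=0$, presmoothing therefore costs nothing, down to windows of the order of the usual bandwidth. For $m\ge1$, a rate-optimal denoiser must see a fixed fraction of all the data at once.

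For wavelet rules, define

$$\zeta_m=\min\Big\{\frac{2\alpha_m}{2\alpha_m+2\gamma+d},\ \frac{2s}{2s+2\gamma+m}\Big\}.$$

Up to logarithmic factors, the unrestricted minimax rate is $\varepsilon^{2\zeta_0}$; see (17). Note that $\zeta_m<\zeta_0$ when $m\ge1$.

**Theorem 3.** *Assume (K1), (K2) and (3), and fix $M$.*

*(a) For small $\varepsilon$ and all $b\ge1$,*
$$c\,b^{-m(1-p/2)}\varepsilon^{2\zeta_m}\le R^{[b]}(M,\varepsilon)\le C\varepsilon^{2\zeta_m}\log^2\varepsilon^{-1}.$$
*The upper bound is attained by term-by-term soft thresholding followed by $K^\dagger$.*

*(b) Let $m\ge1$ and $\alpha>(2\gamma+d)(1/p-1/2)$. Then $R^{[b]}=O(R)$ requires $b\ge c\,\varepsilon^{-2/(2\alpha+2\gamma+d)}$.*

Thus the exponent $\zeta_m$ cannot be improved with blocks of width $\varepsilon^{-o(1)}$, whatever rule is used inside them.

**Remark 1.** For $p\ge2$ the minimax rate is attained by linear estimators, which are presmoothers. This is why (3) is restricted to $p<2$.

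## 5. Tomography

### 5.1. Global risk

Consider the planar Radon transform with $p=1$ and $\alpha=3$. The theorems give the following orders.

| Procedure | Best worst-case risk |
|---|---|
| Unrestricted | $\varepsilon^{4/3}$ |
| $\delta$-presmoother, $\varepsilon^{1/4}\le\delta\le1$ | $\delta^{-1/3}\varepsilon^{4/3}$ |
| Block presmoother, $b=\varepsilon^{-o(1)}$ | $\varepsilon^{5/4+o(1)}$ |

The reason for the loss is geometric. A small feature of the image spreads its energy along a sinusoid, which crosses about $1/\delta$ windows. The feature may be clearly visible in the whole data and still be below the noise in each window. A presmoother can then retain it only by also passing noise at the many locations where there is no feature.

**Remark 2.** The results on $\delta$-presmoothers also hold when $\mathbb T^d$ is replaced by a compact Riemannian $d$-manifold, with balls of radius $\delta$ as windows and the diameter scaled to at most one. This covers the Radon transform in every dimension, with $m=d-1$ and $\gamma=(d-1)/2$. To see it, take a smooth partition $\sum\chi_i^2=1$ subordinate to charts with separated images in $\mathbb T^d$. Transporting the functions $\chi_ig$, with their Jacobian factors, embeds $L_2$ isometrically in $L_2(\mathbb T^d)$ and preserves (K1) and (K2). The transported noise has covariance at most the identity, which is all that the upper bound uses. The lower bounds use only Lemma 1, which holds on any measure space, and (9), which transfers chart by chart.

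### 5.2. Local adaptation

Let $x_0$ be an interior point of $D$. Let $\Lambda^\alpha(M)$ be the ball of radius $M$ in the $\alpha$-Hölder functions supported in $D$, and put $\zeta=2\alpha/(2\alpha+2\gamma+d)$. For a derivative, Cai (2002, Theorem 4) showed that block presmoothing attains the rate $(\varepsilon^2\log\varepsilon^{-1})^\zeta$ at $x_0$ over a range of $\alpha$. This property does not extend to $m\ge1$.

**Theorem 4.** *Assume (K1) and (K2). Let $0<\alpha<\bar\alpha$ and $0<\xi\le1/(2\alpha+2\gamma+d)$. Let $S$ be an estimator of $f(x_0)$ whose risk at $f=0$ is $O(\varepsilon^{2\zeta+2\xi})$. Suppose one of the following holds.*

*(a) $S$ is additive over cubes of side $\delta$, and $\tilde L=\min(\delta^{-m},\varepsilon^{-\xi})$.*

*(b) $S$ is additive over $b$-blocks, $m\ge1$, $b=\varepsilon^{-o(1)}$, and $\tilde L=\varepsilon^{-\xi}$.*

*Then, for small $\varepsilon$,*
$$\sup_{f\in\Lambda^\alpha(M)}E(S-f(x_0))^2\ge c\,(\tilde L\,\varepsilon^2\log\varepsilon^{-1})^\zeta.$$

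An estimator that attains the local adaptive rate on a smoother Hölder class satisfies the condition at $f=0$ for some $\xi$. Hence, when $m\ge1$ and $\delta\to0$, no $\delta$-presmoother attains that rate on two Hölder classes of different smoothness. With logarithmic blocks, the loss is a power of $\varepsilon$.

## 6. Concluding remarks

The index $\gamma$ and the dimension $m$ play separate roles. The unrestricted minimax rate depends on the operator only through $\gamma$. Whether the nonlinear step can be carried out locally before the inversion depends on $m$.

The global lower bounds are bounds on Bayes risks. They therefore also cover denoisers trained on data that are independent of $f$ and $Y$. They do not cover a nonlinear reconstruction step, or a denoiser whose tuning constants are estimated from the whole of $Y$.

We do not claim that the bound in Theorem 4 is sharp. We also make no claim about the computational cost of $\hat f_\delta$, although (4) is convex for each $t$.

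## 7. Proofs

Put $\sigma_j=\varepsilon2^{j\gamma}$ and $K_{\nu\lambda}=\langle K\psi_\lambda,\Psi_\nu\rangle$. Constants do not depend on $\varepsilon$, $\delta$, $b$ or the levels. They do not depend on $M$ unless $M$ has been fixed.

### 7.1. An information inequality

In the next lemma the data are observed in white noise of level $\varepsilon$ on a $\sigma$-finite measure space. We use it on $\mathbb T^d$, and on the index set $\{\nu\}$ with counting measure.

**Lemma 1.** *Let $N(y)$ be a jointly measurable family of sets such that each nonempty finite subset of a window is contained in $N(y)$ for one of its own points $y$. Let $P_0$ and $P_1$ have drifts $g$ and $g+v$, where*
$$\varepsilon^{-2}\|v\|_2^2\le u,\qquad \varepsilon^{-2}\sup_y\int_{N(y)}v^2\le u_0.$$
*If $S$ is additive under $P_0$, then $(E_1S)^2\le(1+ue^{u_0})E_0S^2$.*

**Proof.** Expand $S$ in Wiener chaos under $P_0$, with symmetric kernels $s_n$ (Janson, 1997). The chaos expansion of the likelihood ratio gives

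$$E_0S^2=\sum_{n\ge0}n!\,\|s_n\|_2^2,\qquad E_1S=\sum_{n\ge0}\langle s_n,(v/\varepsilon)^{\otimes n}\rangle.$$

A statistic that depends on a window $W$ has its $n$th kernel supported in $W^n$. For $n\ge1$ that set is contained in

$$\Omega_n=\bigcup_{i=1}^n\{(y_1,\dots,y_n):\ y_l\in N(y_i)\text{ for all }l\}.$$

Support in $\Omega_n$ is preserved by linear combinations and $L_2$ limits, so it holds for $s_n$. The squared norm of $(v/\varepsilon)^{\otimes n}$ on $\Omega_n$ is at most $nuu_0^{n-1}$. Now apply the Cauchy–Schwarz inequality and use $\sum_{n\ge1}nuu_0^{n-1}/n!=ue^{u_0}$. ∎

### 7.2. The wavelet matrix of the operator

It is enough to treat one term (2) at a time. Let $E'$ be a compact neighbourhood of $E$ on which the rank conditions hold. Extend $\rho$ from a neighbourhood of $E'$ to a smooth function of compact support. Fix an integer $A\ge\bar\alpha+\gamma+d+2$.

**Lemma 2.** *Let $|\nu|=j$, $|\lambda|=j'$ and $h=2^{-j}$. The contribution of (2) to $K_{\nu\lambda}$ is*
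$$h^{\gamma+m/2}\,G\big(x_\lambda,y_\nu,\rho(x_\lambda,y_\nu)/h\big).$$
*The function $G(x,y,w)$ depends on the two levels and wavelet types. It vanishes unless $(x,y)$ is within $C2^{-j_0}$ of $E$, and*
$$|G|+|\nabla_xG|+|\nabla_wG|\le C\,2^{-A|j-j'|}(1+|w|)^{-2A}. \tag{5}$$
*The formula remains valid when $\psi_\lambda$ is translated to an arbitrary location $x$.*

**Proof.** Put $h'=2^{-j'}$ and $\Delta=\rho(x+h'u,y+hv)-\rho(x,y)$. With $\psi,\Psi$ the generating wavelets, let

$$I(x,y,\tau)=\iint e^{i\tau\cdot\Delta}a(x+h'u,y+hv,\tau)\psi(u)\Psi(v)\,du\,dv.$$

The formula and the support statement hold with

$$G(x,y,w)=h^{-\gamma-m/2}(hh')^{d/2}\int e^{ih\tau\cdot w}I(x,y,\tau)\,d\tau.$$

Let $Q$ be the largest of $h\langle\tau\rangle$, $h'\langle\tau\rangle$ and their reciprocals. Then $Q^2\ge2^{|j-j'|}$. We claim that, for $|\beta|\le1$,

$$|\partial_x^\beta\partial_\tau^{\beta'}I|\le C\langle\tau\rangle^{m/2-\gamma-|\beta'|}Q^{1+|\beta'|-r}. \tag{6}$$

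Differentiating $I$ gives integrals of the same form. Their amplitudes $\tilde a$ are products of a derivative of $a$, at most $|\beta'|$ factors $\Delta$ or $\partial_x\Delta$, and at most one factor $\tau\cdot\partial_x\Delta$. Both $\Delta$ and $\partial_x\Delta$ are $O(h+h')=O(Q/\langle\tau\rangle)$, and their $u$-derivatives of order $l\ge1$ are $O(h'^l)$. Hence

$$|\partial_u^l\tilde a|\le C\langle\tau\rangle^{m/2-\gamma-|\beta'|}Q^{1+|\beta'|}\min(1,h'\langle\tau\rangle)^l.$$

This proves (6) when $Q$ is bounded. For large $Q$ there are four cases.

If $Q=h'\langle\tau\rangle$, the rank condition shows that the $u$-gradient of $\tau\cdot\Delta$ is at least $cQ$ in norm on the support of $\tilde a$. All its $u$-derivatives are $O(Q)$. So $r$ integrations by parts in $u$ gain $Q^{-r}$.

If $Q=(h'\langle\tau\rangle)^{-1}$, the $r$th $u$-derivatives of $e^{i\tau\cdot\Delta}\tilde a$ carry the factor $Q^{-r}$. Taylor's formula and the vanishing moments give (6). For a scaling function this case has $Q\le2^{j_0}$, and no moments are needed.

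The other two cases are the same, with $v$ in place of $u$.

Now integrate by parts in $\tau$ up to $2A$ times. Each $h^{-1}\partial_\tau$ costs a fixed power of $Q$, as does the factor $h\tau$ arising from $\nabla_w$. So do the replacement of $h'$ by $h$, the replacement of $\langle\tau\rangle$ by $h^{-1}$, and multiplication by $2^{A|j-j'|}$. For $r$ large, what remains is at most

$$Ch^{-\gamma-m/2}\,h^d\,h^{\gamma-m/2}\int Q^{-k-1}d\tau\le Ch^{d-m-k}=C.\qquad∎$$

We take $j_0$ so large that all pairs $(x,y)$ used below lie in $E'$. Cover $E'$ by finitely many products of balls on which $y\mapsto(y',\rho(x,y))$ is bi-Lipschitz, uniformly in $x$. Here $y'$ is a suitable choice of $m$ coordinates of $y$. This gives a counting bound. If $h\le\min(\delta,\vartheta)$, then for each $x$, an $h$-separated set in a ball of radius $\delta$ contains at most

$$C(\delta/h)^m(\vartheta/h)^k \tag{7}$$

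points $y$ with $(x,y)\in E'$ and $|\rho(x,y)|\le\vartheta$. The same holds with $x$ and $y$ exchanged.

Summing (7) over dyadic $\vartheta$ shows that the sum of $(1+|\rho(x,y)|/h)^{-2A}$ over such a set is at most $C(\delta/h)^m$. By Lemma 2, for every ball $U$ of radius $\delta\ge2^{-j}$,

$$
\begin{aligned}
\sum_{|\nu|=j,\ y_\nu\in U}K_{\nu\lambda}^2&\le C\,2^{-2A|j-j'|}2^{-2j\gamma}\min(1,\delta)^m,\\
\sum_{|\nu|=j}|K_{\nu\lambda}|&\le C\,2^{-A|j-j'|}2^{-j\gamma}2^{jm/2}.
\end{aligned}
\tag{8}
$$

Next, for every ball $U$ of radius $\delta\le1$,

$$\int_U(K\psi_\lambda)^2\le C\,2^{-2j'\gamma}\delta^m. \tag{9}$$

Indeed, the level $j$ part of $K\psi_\lambda$ has $L_2(U)$ norm at most $C2^{-A|j-j'|}2^{-j\gamma}\delta^{m/2}$. For $2^{-j}\le\delta$ this follows from (8). For $2^{-j}>\delta$, a bounded number of wavelets meet $U$. Each has $L_2(U)$ norm at most $C(2^j\delta)^{d/2}\le C(2^j\delta)^{m/2}$, and Lemma 2 bounds its coefficient. Summing over $j$ proves (9).

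**Lemma 3.** *Put $L_j=\delta^{-m}$ for cubes of side $\delta$, and $L_j=\max(1,2^j/b)^m$ for $b$-blocks. There is a constant $C_0$ with the following property. Let $P_0$ and $P_1$ correspond to $f$ and $f+a\psi_\lambda$, where $\psi_\lambda$ is a possibly translated wavelet of level $j$. Then every additive $S$ satisfies*
$$(E_1S)^2\le(1+u)e^{u/L_j}E_0S^2,\qquad u=C_0a^2/\sigma_j^2. \tag{10}$$

**Proof.** By (9), $\|K\psi_\lambda\|_2^2\le C2^{-2j\gamma}$. For cubes, apply Lemma 1 with $N(y)$ the cube of side $2\delta$ centred at $y$, and use (9) again.

For blocks, let $N(\nu)$ consist of the indices of level at most $|\nu|$ whose supports come within $Cb2^{-|\nu|}$ of $y_\nu$. A finite subset of a window lies in $N(\nu)$ when $\nu$ is one of its elements of highest level. The level $i$ elements of $N(\nu)$ are located in a ball of radius $Cb2^{-i}$. By (8), the energy of $K\psi_\lambda$ on $N(\nu)$ is at most

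$$C\sum_i2^{-2A|i-j|}2^{-2i\gamma}\min(1,b2^{-i})^m\le C2^{-2j\gamma}/L_j.$$

Lemma 1 applies again. ∎

### 7.3. The lower bound

For $\Gamma\ge0$ define

$$\varphi(\Gamma;N,\sigma,L)=\inf_{t>0}\Big[\min\{\Gamma^2,\ \Gamma^p(\sigma^2Lt^2)^{1-p/2}\}+\sigma^2Ne^{-t^2/2}\Big]. \tag{11}$$

This function is nondecreasing in each argument. It changes by a bounded factor when an argument does. Letting $t\to0$ shows that $\varphi\le\sigma^2N$. Considering $t\ge1$ and $t<1$ separately shows that

$$\varphi\ge c\min\{\Gamma^2,\ \Gamma^p(\sigma^2L)^{1-p/2},\ \sigma^2N\}. \tag{12}$$

Write $\varphi_j(\Gamma)=\varphi(\Gamma;2^{jd},\sigma_j,L_j)$. Call a nonnegative sequence $(\Gamma_j)_{j\ge j_0}$ *$M$-admissible* if $(2^{js}\Gamma_j)$ has $\ell_q$ norm at most $M$.

**Lemma 4.** *For either class of presmoothers and every $M$-admissible sequence, the minimax risk is at least $c\sum_j\varphi_j(\Gamma_j)$.*

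**Proof.** We may assume that only finitely many $\Gamma_j$ are nonzero. Consider a level with $\Gamma_j>0$. There are $N\ge c2^{jd}$ wavelets of this level supported in $D$. For a number $t\ge1$ to be chosen, put

$$a=\min\{\Gamma_j,\ \sigma_jt\sqrt{L_j/(2C_0)}\},\qquad n=\min\{N,\lfloor(\Gamma_j/a)^p\rfloor\}\ge1.$$

From these wavelets form $n$ disjoint groups of size $N'=\lfloor N/n\rfloor$. In each group, with probability $1/2$ set all coefficients to zero. Otherwise set one uniformly chosen coefficient to $a$ and the others to zero. Do this independently over groups and levels, and set all remaining coefficients to zero. Since $na^p\le\Gamma_j^p$, this prior is supported in $B^\alpha_{p,q}(M)$.

Fix a group and condition on the coefficients outside it. Let $E_0$ refer to the zero configuration and $E_\lambda$ to the configuration with $a$ at $\lambda$. Put $S_\lambda=\langle\hat f,\psi_\lambda\rangle$. The conditional Bayes risk in the group is at least

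$$\sum_\lambda\Big\{\frac12E_0S_\lambda^2+\frac1{2N'}(E_\lambda S_\lambda-a)^2\Big\}.$$

If $E_\lambda S_\lambda\le a/2$, the second term is at least $a^2/(8N')$. Otherwise (10), with $u/L_j\le t^2/2$, shows that the first term is at least $a^2e^{-t^2/2}/\{8(1+u)\}$. Also $a^2/(1+u)\ge c\min(a^2,\sigma_j^2)$.

Sum over the groups. When $a\ge c\sigma_j$, the Bayes risk at level $j$ is therefore at least

$$c\min\{na^2,\ \sigma_j^22^{jd}e^{-t^2/2}\}. \tag{13}$$

When $u\le1$, the factor in (10) is at most $2e$, and the same argument gives $cna^2$. So (13) holds in all cases.

Let $F_1(t)$ and $F_2(t)$ be the two summands in (11) for $\varphi_j(\Gamma_j)$. If $n=\lfloor(\Gamma_j/a)^p\rfloor$, then $na^2\ge\Gamma_j^pa^{2-p}/2\ge cF_1(t)$. Otherwise $n=N$ and $a<\Gamma_j$, so $a\ge c\sigma_j$ and $na^2\ge cF_2(t)$. Thus (13) is at least $c\min(F_1(t),F_2(t))$.

The function $F_1$ is continuous and nondecreasing from zero, and $F_2$ decreases to zero. Let $t_*$ be their crossing point and take $t=\max(1,t_*)$. If $t_*\ge1$, the minimum is at least $\varphi_j/2$. If $t_*<1$, it equals $F_2(1)\ge e^{-1/2}\varphi_j$. Summing over the levels completes the proof. ∎

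### 7.4. Proof of Proposition 1

We work with the real part of one term (2), and at the end take the union of the resulting dictionaries.

Fix a block $B$ of level $j$, and let $y_B$ be the centre of its cube. Put

$$h=2^{-j},\qquad \delta'=2^{-J},\qquad \omega=h^\gamma\delta'^{\,m/2}.$$

Then $n_B\asymp(\delta'/h)^d$. We consider only those $\lambda$ with $V_B(\lambda)\ne0$. For these, $(x_\lambda,y)\in E'$ for every $y$ in the cube.

*Size of a fragment.* Let $i_B(\lambda)$ be the least integer $i\ge|j-|\lambda||$ for which $|\rho(x_\lambda,y_B)|\le2^i\delta'$. If $i_B(\lambda)>|j-|\lambda||$, then $1+|\rho(x_\lambda,y_\nu)|/h\ge c2^{i_B(\lambda)}$ throughout $B$. In either case, (5) and (7) give

$$\|V_B(\lambda)\|_2\le C\omega2^{-Ai_B(\lambda)}.$$

*Distance between fragments.* Attach to $\lambda$ the point

$$z(\lambda)=\big(\delta'x_\lambda/h,\ \rho(x_\lambda,y_B)/h\big)\in\mathbb R^{d+k}.$$

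Suppose that $\lambda$ and $\lambda'$ have the same level and type, and that $z=z(\lambda)$ and $z'=z(\lambda')$ lie in one unit cube. Then $|x_\lambda-x_{\lambda'}|\le|z-z'|$. For $y$ in the cube of $B$,

$$|\rho(x_\lambda,y)-\rho(x_{\lambda'},y)|\le|\rho(x_\lambda,y_B)-\rho(x_{\lambda'},y_B)|+C\delta'|x_\lambda-x_{\lambda'}|\le Ch|z-z'|.$$

The gradient bounds in (5), together with (7), give

$$\|V_B(\lambda)-V_B(\lambda')\|_2\le C\omega|z-z'|.$$

*Number of fragments.* The points $z(\lambda)$ with $i_B(\lambda)\le i$ meet at most $Cn_B2^{2ki}$ unit lattice cubes. To see this, divide the $x$-space into cubes of side $\vartheta=h/\delta'$. By (7) in the variable $x$, the relevant $x_\lambda$ meet at most

$$C\vartheta^{-m}\{2^i\max(1,\delta'/\vartheta)\}^k$$

of them. In each one, the relevant values of $\rho(x_\lambda,y_B)/h$ meet at most $C\{2^i\min(\vartheta,\delta')/h\}^k$ unit cubes. The product of the two bounds is $C2^{2ki}(\delta'/h)^d$.

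*The dictionary.* Divide $\{\lambda:i_B(\lambda)\le i\}$ into classes according to level, type, and the dyadic cube of side $2^{-Ai}$ that contains $z(\lambda)$. There are at most $n_Be^{C(i+1)}$ classes. Choose a representative in each, and let $\pi_i\lambda$ be the representative of $\lambda$. With $i_0=i_B(\lambda)$,

$$V_B(\lambda)=V_B(\pi_{i_0}\lambda)+\sum_{i>i_0}\{V_B(\pi_i\lambda)-V_B(\pi_{i-1}\lambda)\}.$$

The term of index $i$ has Euclidean norm at most $C\omega2^{-Ai}$. Since the dyadic cubes are nested, each class of index $i$ produces at most two different terms of that index.

Let $\mathcal D_i$ be the set of all nonzero terms of index $i$, normalized to length one. Add the coordinate vectors to $\mathcal D_0$. Then $|\mathcal D_i|\le n_Be^{C_1(i+1)}$. Define

$$\mathcal C_B=\{z\in\mathbb R^B:\ |\langle z,e\rangle|\le C_2(i+1)\text{ for all }e\in\mathcal D_i,\ i\ge0\}.$$

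By the inequality of Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For $C_2$ large and $t\ge1$, this gives

$$-\log P(Z\in t\mathcal C_B)\le2\sum_{i\ge0}|\mathcal D_i|e^{-t^2C_2^2(i+1)^2/2}\le n_Be^{-t^2/2},$$

which is (a).

For $e\in\mathcal D_i$ we have $\|e\|_B\le C_2(i+1)$. Hence $\|V_B(\lambda)\|_B\le C\omega2^{-(A-1)i_B(\lambda)}$. By (7), at most $C\delta'^{-m}2^{ki}$ blocks of level $j$ have $i_B(\lambda)=i$. Therefore

$$\sum_B\|V_B(\lambda)\|_B\le Ch^\gamma\delta'^{-m/2}\sum_{i\ge|j-|\lambda||}2^{-(A-1-k)i}.$$

Since $A-1-k\ge\bar\alpha$, this proves (b). ∎

### 7.5. The upper bound

**Lemma 5.** *Let $Y_B=\mu+\varepsilon z$, where $z$ is centred Gaussian with covariance at most the identity, and put $n=n_B$. For all $u\in\mathbb R^B$ and $t>0$, the minimizer of (4) satisfies*
$$E\|\hat g_B-\mu\|_2^2\le C\{\|u-\mu\|_2^2+\varepsilon t\|u\|_B+\varepsilon^2ne^{-t^2/2}+\varepsilon^2n^{-H}\}.$$

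**Proof.** Take $\varepsilon=1$. Put $n_t=ne^{-t^2/2}$ and $d_t=\operatorname{dist}(z,t\mathcal C_B)$.

For standard normal $Z$ and a closed set $F$, the inequality of Maurey (1991) states that $E\exp\{\operatorname{dist}(Z,F)^2/4\}\le1/P(Z\in F)$. With Proposition 1(a), it gives

$$E\exp(d_t^2/4)\le e^{n_t},\qquad t\in\mathcal T(n).$$

For $t=0$ this follows directly from $E\exp(\|Z\|_2^2/4)=2^{n/2}$. It extends to smaller covariances by Jensen's inequality, because $\exp(d_t^2/4)$ is convex in $z$.

Let $\Xi=\sum_{t\in\mathcal T(n)}(d_t^2-8n_t)_+$. A term with $t\le\sqrt{\log n}$ has mean at most $4e^{-n_t}\le4e^{-\sqrt n}$. For the largest element $T$ of $\mathcal T(n)$, Jensen's inequality gives $Ed_T^2\le4n_T\le4n^{-H}$. Hence $E\Xi\le Cn^{-H}$.

Let $(\hat u,\hat t)$ minimize (4), and let $t\in\mathcal T(n)$. Then

$$\|\hat u-\mu\|_2^2+2\hat t\|\hat u\|_B+24n_{\hat t}\le\|u-\mu\|_2^2+2t\|u\|_B+24n_t+2\langle z,\hat u-u\rangle.$$

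With $t'=\min(t,\hat t)$,

$$
\begin{aligned}
2\langle z,\hat u-u\rangle&\le2t'\|\hat u-u\|_B+2d_{t'}\|\hat u-u\|_2\\
&\le2\hat t\|\hat u\|_B+2t\|u\|_B+\tfrac12\|\hat u-\mu\|_2^2+\|u-\mu\|_2^2+3d_{t'}^2.
\end{aligned}
$$

Also $3d_{t'}^2\le24n_t+24n_{\hat t}+3\Xi$. Combining these bounds,

$$\tfrac12\|\hat u-\mu\|_2^2\le2\|u-\mu\|_2^2+4t\|u\|_B+48n_t+3\Xi.$$

This proves the lemma for $t\in\mathcal T(n)$. A real $t<1$ is replaced by $0$. A real $t\ge1$ is replaced by $\lceil t\rceil$ if $\lceil t\rceil\le\sqrt{\log n}$. Otherwise it is replaced by $T$, for which $T\le Ct$ and $n_T\le n^{-H}$. ∎

Now let $f\in B^\alpha_{p,q}(M)$, and let $g_j$ be the vector of level $j$ coefficients of $Kf$. Put

$$\beta^{(j)}_\lambda=2^{-\bar\alpha|j-|\lambda||}\langle f,\psi_\lambda\rangle,\qquad \Gamma_j=\|\beta^{(j)}\|_p.$$

Since $\bar\alpha>s$, Young's inequality shows that $(\Gamma_j)$ is $CM$-admissible. We have $g_j=U_j\beta^{(j)}$, where $U_j$ has entries $2^{\bar\alpha|j-|\lambda||}K_{\nu\lambda}$ for $|\nu|=j$.

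Apply (K2) with $t=\pm(\bar\alpha+1)$. It shows that the submatrix of $(K_{\nu\lambda})$ from level $j'$ to level $j$ has norm at most $C2^{-j\gamma}2^{-(\bar\alpha+1)|j-j'|}$. This and Proposition 1(b) give

$$\|U_j\beta\|_2\le C2^{-j\gamma}\|\beta\|_2,\qquad \sum_B\|(U_j\beta)_B\|_B\le C2^{-j\gamma}L^{1/2}\|\beta\|_1, \tag{14}$$

the second bound for $j\ge J$.

Given $t>0$, put $\tau=\sigma_jL^{1/2}t$. Write $\beta^{(j)}=\beta'+\beta''$, where $\beta'$ retains the entries larger than $\tau$ in absolute value. Both $\tau\|\beta'\|_1$ and $\|\beta''\|_2^2$ are at most $\min\{\Gamma_j^2,\Gamma_j^p\tau^{2-p}\}$.

Apply Lemma 5 with $u=(U_j\beta')_B$, sum over the $2^{Jd}$ blocks, use (14), and minimize over $t$. For $j\ge J$ this gives

$$2^{2j\gamma}E\|\hat g_j-g_j\|_2^2\le C\varphi_j(\Gamma_j)+C\sigma_j^22^{Jd}2^{-(j-J)dH}.$$

The last terms sum to $O(\varepsilon^22^{J(2\gamma+d)})$, and so do the contributions of the levels $j<J$. Let $\Phi_L(M,\varepsilon)$ be the supremum of $\sum_j\varphi(\Gamma_j;2^{jd},\sigma_j,L)$ over $M$-admissible sequences. Since $K^\dagger$ is bounded on $H^\gamma$, we obtain, together with Lemma 4,

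$$c\,\Phi_L(M,\varepsilon)\le R_\delta(M,\varepsilon)\le\sup_fE\|\hat f_\delta-f\|_2^2\le C\{\Phi_L(M,\varepsilon)+\varepsilon^2\delta^{-2\gamma-d}\}. \tag{15}$$

### 7.6. Proof of Theorems 1 and 2

First take $\delta=1$ in (15). By (12) at level $j_0$, $\Phi_1\ge c\min(M^2,\varepsilon^2)$. The zero estimator has risk at most $CM^2$. Hence

$$R(M,\varepsilon)\asymp\Phi_1(M,\varepsilon)\qquad\text{for all }M,\varepsilon>0. \tag{16}$$

At the cost of a constant factor, we may assume that $\ell=2^i$ for an integer $i\ge0$. Put $M'=M\ell^{-s}$ and $\varepsilon'=\varepsilon\ell^{\gamma+d/2}$. Since $L=\ell^d$, definition (11) gives

$$\varphi(\Gamma;2^{jd},\varepsilon2^{j\gamma},L)=\varphi(\Gamma;2^{(j-i)d},\varepsilon'2^{(j-i)\gamma},1).$$

The levels $j\ge j_0+i$ therefore reproduce $\Phi_1(M',\varepsilon')$. The other levels contribute at most $C\varepsilon^2\ell^{2\gamma+d}\le C\varepsilon^2\delta^{-2\gamma-d}$. With (15) and (16), this proves Theorem 1.

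For Theorem 2, put $\alpha_*=(2\gamma+d)(1/p-1/2)$. For $M/\varepsilon$ large,

$$R(M,\varepsilon)\asymp M^{2(1-\zeta_0)}\varepsilon^{2\zeta_0}\{\log(M/\varepsilon)\}^\kappa, \tag{17}$$

where $\kappa=0$ if $\alpha>\alpha_*$, $\kappa=\zeta_0$ if $\alpha<\alpha_*$, and $\kappa=\zeta_0+(1-p/q)_+$ if $\alpha=\alpha_*$. These are the familiar rates; compare Johnstone and Paul (2014, Theorem 3.1). We recall how they follow from (16).

By (11), $\varphi(\Gamma;N,\sigma,1)\asymp\sigma^2N$ when $\Gamma^p\ge N\sigma^p$. Otherwise

$$\varphi(\Gamma;N,\sigma,1)\asymp\min\big\{\Gamma^2,\ \Gamma^p[\sigma^2(1+\log(N\sigma^p/\Gamma^p))]^{1-p/2}\big\}.$$

Define $j_1$ and $j_2$ by $2^{j_1(\alpha+\gamma+d/2)}=M/\varepsilon$ and $2^{j_2(s+\gamma)}=(M/\varepsilon)\{\log(M/\varepsilon)\}^{-1/2}$. At $\Gamma_j=M2^{-js}$, the level $j$ term has order $\sigma_j^22^{jd}$ below $j_1$ and $M^22^{-2js}$ above $j_2$. Between them it has order

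$$M^p\varepsilon^{2-p}2^{-jp(\alpha-\alpha_*)}(1+j-j_1)^{1-p/2}.$$

If $\alpha\ne\alpha_*$, the sum has the order of the single term at $j_1$ or $j_2$, which gives (17). If $\alpha=\alpha_*$, Hölder's inequality over the $O(\log(M/\varepsilon))$ levels below $j_2$ gives the upper bound. Dividing the norm equally among the middle third of $[j_1,j_2]$ gives the lower bound.

Now fix $M$ and let $\delta\ge\varepsilon^{2/(2\alpha_m+2\gamma+d)}$. Since $\ell\le1/\delta$ and $s<\alpha_m$, the ratio $M'/\varepsilon'$ is at least a positive power of $1/\varepsilon$. So $\log(M'/\varepsilon')\asymp\log\varepsilon^{-1}$. Substitution in (17) gives

$$R(M',\varepsilon')/R(M,\varepsilon)\asymp\ell^{(2\gamma+d)\zeta_0-2s(1-\zeta_0)}=L^\eta.$$

It remains to absorb the additive term of Theorem 1. Put $\zeta=2\alpha/(2\alpha+2\gamma+d)\ge\zeta_0$. By (17) and the restriction on $\delta$,

$$R(M',\varepsilon')\ge cM'^{\,2(1-\zeta)}\varepsilon'^{\,2\zeta}\ge c\,\varepsilon^{2\zeta}\delta^{-m(2/p-1)(1-\zeta)}\ge c\,\varepsilon^2\delta^{-2\gamma-d}.$$

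This proves the first statement of Theorem 2. The second follows because $R_\delta$ is nonincreasing in $\delta$. ∎

### 7.7. Proof of Theorem 3

Put

$$\mu_j=\min\big\{\sigma_j^22^{jd},\ \ 2^{-jsp}(\sigma_j^22^{jm})^{1-p/2},\ \ 2^{-2js}\big\}.$$

As $j$ increases, the three terms attain the minimum in turn. The changes occur at $2^j\asymp\varepsilon^{-2/(2\alpha_m+2\gamma+d)}$ and $2^j\asymp\varepsilon^{-2/(2s+2\gamma+m)}$. Each term is geometric in $j$, so the maximum is reached at one of the changes, and $\max_j\mu_j\asymp\varepsilon^{2\zeta_m}$.

Since $L_j\ge2^{jm}b^{-m}$, Lemma 4 at a single level and (12) give the lower bound in (a).

For the upper bound, soft threshold $Y_\nu$ at $\varepsilon t_j$, where $j=|\nu|$ and $t_j^2=2(2\gamma+d+1)j\log2$. The risk in one coordinate is at most

$$\varepsilon^2e^{-t_j^2/2}+\min\{g_\nu^2,\varepsilon^2(1+t_j^2)\}$$

(Donoho and Johnstone, 1994). By (8), $U_j$ has norm at most $C2^{-j\gamma}2^{jm/2}$ on $\ell_1$. Interpolation with the $\ell_2$ bound in (14) gives

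$$\|g_j\|_p\le C2^{-j(s+\gamma)}2^{jm(1/p-1/2)},\qquad \|g_j\|_2\le C2^{-j(s+\gamma)}.$$

After $K^\dagger$ is applied, the risk is thus at most

$$C\varepsilon^2+C\sum_jj\mu_j\le C\varepsilon^{2\zeta_m}\log^2\varepsilon^{-1}.$$

For (b), let $j_1$ be an integer with $2^{j_1}\asymp\varepsilon^{-2/(2\alpha+2\gamma+d)}$, so that $R\asymp\sigma_{j_1}^22^{j_1d}$. Lemma 4 and (12) at level $j_1+i$ give, for every $i\ge0$,

$$R^{[b]}/R\ge c\min\big\{2^{-2is}2^{j_1d(2/p-1)},\ \ 2^{-isp}L_{j_1}^{1-p/2},\ \ 2^{id}\big\}.$$

If $b2^{-j_1}\to0$ along a sequence, then $L_{j_1}\to\infty$. Along that sequence the lower limit of $R^{[b]}/R$ is at least $c2^{id}$ for every $i$, and so is infinite. ∎

### 7.8. Proof of Theorem 4

Let $\psi_\lambda$ be a wavelet of level $j$, translated so that its absolute value is largest at $x_0$. For a small constant $c_1$ and all large $j$, the function $f=c_12^{-j(\alpha+d/2)}\psi_\lambda$ lies in $\Lambda^\alpha(M)$. Take the least $j$ for which

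$$u=C_0c_1^2\,\varepsilon^{-2}2^{-j(2\alpha+2\gamma+d)}\le\tfrac12\xi\tilde L\log\varepsilon^{-1}.$$

Then $j\to\infty$, and

$$f(x_0)^2\asymp2^{-2j\alpha}\asymp(\tilde L\varepsilon^2\log\varepsilon^{-1})^\zeta.$$

In case (a), $L_j\ge\tilde L$ by definition. In case (b), $2^j=\varepsilon^{-(2-\xi)/(2\alpha+2\gamma+d)+o(1)}$ and $(2-\xi)/(2\alpha+2\gamma+d)>\xi$. So $L_j\ge\tilde L$ for small $\varepsilon$ in this case too. By (10),

$$(E_fS)^2\le(1+u)\,\varepsilon^{-\xi/2}E_0S^2\le C\varepsilon^{2\zeta+\xi/2}\log\varepsilon^{-1}=o\big(f(x_0)^2\big).$$

The squared bias of $S$ at $f$ is therefore $(1+o(1))f(x_0)^2$. ∎
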